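# Sampling from Conditional Counterfactual Mean Embeddings: Double Robustness and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly robust estimators of a conditional counterfactual mean embedding (CCME) put negative weights on some outcomes, so one cannot sample from them directly. We ask how close the law of a single generated outcome can be to the conditional counterfactual law when either the propensity score or the outcome model is correct, but we do not know which. For an $r$-smooth CCME on $d_v$ covariates with $d_v/4\le r\le2$, we construct a sampler whose squared maximum mean discrepancy is at most $n^{-3r/(2r+d_v)}$, up to logarithms, for every bounded kernel on any outcome space. The estimation rate, from which existing guarantees for kernel herding are derived, is $n^{-2r/(2r+d_v)}$. For Matérn and Gaussian kernels and all $r\le2$, we determine the minimax sampling rate up to logarithms. It has phase transitions at $r=d_v/4$ and at kernel smoothness $\tau=3d_y/4$.

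## 1 Introduction

A counterfactual distribution is often wanted as a source of simulated outcomes. Anancharoenkij and Ponnoprat [AP26] estimate the embedding of the law of $Y^1$ given $V=v$ by regressing a doubly robust pseudo-outcome on $V$. They then generate outcomes by kernel herding. As they observe, the pseudo-outcome has a negative weight, so the estimate need not be the embedding of any distribution. Their Corollary 3 shows that herding still inherits the estimation error.

Drawing an outcome can be much easier than estimating its law. With a correct propensity score, rejection sampling gives an exact draw of $Y^1$. With a correct outcome model, so does simulation from that model at an observed covariate. The doubly robust signed measure is unbiased in both situations, but it is not a distribution. This suggests a question: *how much of this unbiasedness survives when the output must be a probability measure?*

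**Contribution.** We answer this question up to logarithmic factors.

1. **A Limitation of Herding:** The bias of a herded doubly robust smoother can be as large as its standard error, even with the true propensity score.
2. **A Balancing Sampler:** We absorb the negative weights into a random walk. The resulting sampler improves polynomially on the estimation rate for every bounded kernel.
3. **Matching Lower Bounds:** No sampler has a better exponent for Matérn or Gaussian kernels. We also show that the product bound for nuisance errors, which holds for estimation, fails for sampling.

## 2 Background and Notations

### 2.1 Problem Setup

The data are $n$ independent copies of $Z=(X,A,Y)$, where $A\in\{0,1\}$ and $Y=Y^A\in\mathcal Y$. The conditioning variable $V=\eta(X)$ lies in the unit torus $\mathcal V$ of dimension $d_v$. The case $d_v=0$ is the marginal problem.

Let $\pi(x)=P(A=1\mid X=x)$, and let $Q_x$ be the law of $Y$ given $X=x$ and $A=1$. We are given working models $\hat\pi$ and $\hat Q_x$, and we can simulate from $\hat Q_x$. We treat both as fixed, as when they are fitted on a separate fold. Their risks are
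$$\mathcal R_\pi^2=\mathbb E(\hat\pi(X)-\pi(X))^2,\qquad \mathcal R_Q^2=\mathbb E\,H^2(\hat Q_X,Q_X),$$
where $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Assumption 1.** $Y^1\perp A\mid X$, and $\pi,\hat\pi\in[\varepsilon,1-\varepsilon]$ for a fixed $\varepsilon\in(0,1/3]$.

### 2.2 Mean Embeddings

Let $k$ be a measurable kernel on $\mathcal Y$ with $k(y,y)\le1$, a separable RKHS $\mathcal H_{\mathcal Y}$ and feature map $\phi$. For a finite signed measure $\sigma$, write $\mu(\sigma)=\int\phi\,d\sigma$. Under Assumption 1, the CCME is $\mu_{Y^1|V}(v)=\mathbb E[\mu(Q_X)\mid V=v]$.

### 2.3 The Target Criterion

A *sampler* maps the data, possibly at random, to probability measures $(\tilde P_v)_{v\in\mathcal V}$ on $\mathcal Y$. A draw from $\tilde P_v$ has law $\mathbb E\tilde P_v$. We therefore define the *sampling risk*
$$\mathcal S=\int\big\|\mathbb E\,\mu(\tilde P_v)-\mu_{Y^1|V}(v)\big\|^2\,dP_V(v).$$
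This is the part of the error that pooling does not remove. If $N$ independent datasets each supply one draw, the empirical measure of the draws has expected integrated squared MMD between $\mathcal S$ and $\mathcal S+1/N$.

Throughout, $n$ is sufficiently large and $L=\log^2n$. The symbols $\lesssim_{\log n}$ and $\gtrsim_{\log n}$ hide constants and powers of $\log n$.

## 3 The Bias of Herding

Consider a linear smoother of the pseudo-outcomes of [AP26]:
$$\hat\mu(v)=\sum_{i}\beta_i(v)\hat\xi(Z_i),\qquad \hat\xi(Z)=\frac{A}{\hat\pi(X)}\big(\phi(Y)-\mu(\hat Q_X)\big)+\mu(\hat Q_X).$$
Call a sampler *faithful* if $\mu(\tilde P_v)=\hat\mu(v)$ whenever $\hat\mu(v)$ is a convex combination of features. Herding is faithful in the limit of many iterations. So is projection onto the embeddings of probability measures.

**Proposition 1.** *Let $k$ be translation invariant and nonconstant on $\mathcal Y$. Suppose that the weights $\beta(v)$ depend only on $V_1,\dots,V_n$, sum to one, and satisfy $\|\beta(v)\|_2\le1/2$. There is a problem with $\hat\pi=\pi$ and a constant CCME in which every faithful sampler has*
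$$\mathcal S\gtrsim\int\big(\mathbb E\|\beta(v)\|_2\big)^2\,dP_V(v).$$

The proof is in Appendix B. Herding an average of $m$ pseudo-outcomes thus has worst-case sampling risk at least of order $1/m$.

## 4 The Balancing Sampler

The sampler uses a working feature map $\psi$ from $\mathcal Y$ to the unit ball of a Hilbert space, and a bounded operator $T$ on that space. For a general kernel, $\psi=\phi$ and $T=\mathrm{Id}$. Lemma 1 gives a better choice for smooth kernels.

**The walk.** Given laws $R,P,P'$, the procedure $\mathrm{Walk}(R;P,P')$ approximates the signed measure $R+P-P'$ by a probability measure. For $t=1,\dots,m$, it takes independent draws $a_t,a_t'\sim R$, $y_t\sim P$ and $y'_t\sim P'$, and sets
$$u_t=\tfrac12(\psi(a_t)-\psi(a'_t)),\qquad \zeta_t=\psi(y_t)-\psi(y_t').$$
Let $[x]$ denote $x$ clipped to $[-1,1]$. Starting from $w_0=0$, the procedure updates
$$x_t=\langle w_{t-1},u_t\rangle/L,\qquad w_t=w_{t-1}+\zeta_t-[x_t]u_t. \tag{1}$$
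Its output is
$$\frac1m\sum_{t=1}^m\Big(\frac{1+[x_t]}2\delta_{a_t}+\frac{1-[x_t]}2\delta_{a'_t}\Big).$$
The vector $w_t$ is the part of the signed correction that reweighting the pairs has not yet absorbed.

**Stage 1: Three Sources of Draws.** Partition $\mathcal V$ into $K=h^{-d_v}$ cubes of side $h$, and let $m=\lfloor c_1n/K\rfloor$ for a small constant $c_1$. Give each observation one of three roles, uniformly at random:

1. Record $Y$ with probability $\varepsilon A/\hat\pi(X)$.
2. Record a draw from $\hat Q_X$.
3. Record a draw from $\hat Q_X$ with probability $\varepsilon A/\hat\pi(X)$.

Let $P_{ic}$ be the law of a record with role $i$ in cube $c$. A correct outcome model gives $P_{1c}=P_{3c}$, and a correct propensity score gives $P_{2c}=P_{3c}$. Every step below uses fresh records. At most $23m$ of each role are needed per cube. If fewer are available, the sampler returns an arbitrary point mass.

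**Stage 2: Choosing Which Equality to Trust.** For each $c$ and $j\in\{1,2\}$, run $\mathrm{Walk}(P_{3c};P_{jc},P_{3c})$. Also compute $\hat\Sigma_j$ and $\hat\Sigma_3$, the averages of $u\otimes u$ over $m$ pairs from $P_{jc}$ and $P_{3c}$, with $u$ formed as above. With $\lambda=L/m$, raise an *alarm* for $(j,c)$ unless
$$\max_t|x_t|\le\tfrac12,\qquad \|w_m\|\le L\sqrt m,\qquad \hat\Sigma_j+\lambda\preceq3(\hat\Sigma_3+\lambda). \tag{2}$$

Let $\mathcal U$ be the set of cubes with no alarm. In these cubes, run each walk twice more, with endpoints $w_{jc}$ and $w'_{jc}$. Let $\hat J\in\{1,2\}$ minimize
$$S_j=\sum_{c\in\mathcal U}\langle Tw_{jc},Tw'_{jc}\rangle .$$
Choose $j(c)$ as follows:

- With no alarm, take $\hat J$.
- With one alarm, take the index that did not raise it.
- With two alarms, take the index whose first run had the smaller $\|w_m\|$.

**Stage 3: Sampling.** Let $\tilde P_c$ be the output of $\mathrm{Walk}(P_{3-j,c};P_{jc},P_{3c})$ with $j=j(c)$. Return $\tilde P_v=\sum_c\chi_c(v)\tilde P_c$, where the $\chi_c\ge0$ are the multilinear interpolation weights on the cube centers.

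## 5 Theoretical Analysis

**Assumption 2.** For fixed $B\ge1$ and $r\in(0,2]$, the density of $V$ is $B$-Lipschitz and lies in $[1/B,B]$, and $\mu_{Y^1|V}$ is $r$-Hölder with constant $B$. For $r>1$, this means that its derivative is $(r-1)$-Hölder.

We do not require smooth nuisance functions or a density for $Y^1$. The kernel enters the rate through an exponent $\kappa$.

**Assumption 3.** One of the following holds. In (b) and (c), $\mathcal Y\subset\mathbb R^{d_y}$ is bounded with nonempty interior.

- (a) The kernel is arbitrary, and $\kappa=3/4$.
- (b) $k(y,y')=\varphi(y-y')$ with $\hat\varphi(\xi)\asymp(1+\|\xi\|^2)^{-\tau}$ for some $\tau>d_y/2$, and $\kappa=\min\{1,\ \tau/d_y+1/4\}$.
- (c) The kernel is Gaussian, and $\kappa=1$.

Case (b) covers the Matérn kernels. Define
$$\rho_n=n^{-\frac{2r}{d_v}}+n^{-\frac{8\kappa r}{4r+(4\kappa-1)d_v}},$$
where the first term is zero if $d_v=0$.

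**Theorem 1 (Balancing Sampler's Rate).** *Under Assumptions 1–3, the balancing sampler with a suitable $h$ satisfies*
$$\mathcal S\lesssim_{\log n}\rho_n+\min\{\mathcal R_\pi^2,\mathcal R_Q^2\}.$$
*The constants depend only on $\varepsilon,B,r,d_v$ and, in cases (b) and (c), on $k$ and $\mathcal Y$.*

For the lower bounds, $X$ consists of $V$ and a discrete confounder.

**Theorem 2 (Minimax Lower Bound).** *In cases (b) and (c), there are working models, depending on $n$, such that every sampler has*
$$\mathcal S\gtrsim_{\log n}\rho_n$$
*for some distribution that satisfies Assumptions 1 and 2 and has $\pi=\hat\pi$ or $Q=\hat Q$.*

**Discussion of the rates.** For $r\le d_v/4$, the rate is $n^{-2r/d_v}$. A sampler that is told which model is correct attains this rate for every $r\le2$, by taking $m\asymp L$ and returning one record of role 1 or 2. Hence double robustness has a polynomial cost exactly when $r>d_v/4$. In that range the rates are:

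| Kernel | Sampling risk | Marginal case |
|---|---|---|
| Any bounded kernel | $n^{-3r/(2r+d_v)}$ | $n^{-3/2}$ |
| Matérn, $s=\tau/d_y<3/4$ | $n^{-r(2s+1/2)/(r+sd_v)}$ | $n^{-2s-1/2}$ |
| Matérn with $s\ge3/4$, or Gaussian | $n^{-8r/(4r+3d_v)}$ | $n^{-2}$ |

The first row is the estimation rate raised to the power $3/2$. Letting $\tau\downarrow d_y/2$ in Theorem 2 shows that no larger exponent holds for all bounded kernels.

For estimation, the minimum of the nuisance errors can be replaced by a product of $L^4$ errors [AP26, Remark 1]. For sampling it cannot.

**Proposition 2.** *In case (b), let $s=\tau/d_y<3/4$, $r>d_v/4$ and $0<\alpha<1/4$. There are working models such that every sampler has*
$$\mathcal S\gtrsim_{\log n}n^{-2r(s+\alpha)/(r+sd_v)}$$
*for some distribution that satisfies Assumptions 1 and 2, with $|\hat\pi(x)-\pi(x)|\le n^{-\alpha}$ and $H(\hat Q_x,Q_x)\le n^{-\alpha}$ for all $x$.*

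If $r<3d_v/4$ and $\alpha$ is close to $1/4$, this bound is polynomially larger than $\rho_n+n^{-4\alpha}$.

## 6 Conclusion

A doubly robust counterfactual draw can be polynomially more accurate than an estimate of its law. Theorems 1 and 2 give the optimal exponent.

Three limitations remain. The sampler interpolates with nonnegative weights, which restricts it to $r\le2$. We measure the outcome model in Hellinger distance, which is stronger than the RKHS distance used in [AP26]. Finally, we have not optimized the constants or logarithms, and we make no claim about performance at moderate $n$.

## References

- [ALS21] R. Alweiss, Y. P. Liu, M. Sawhney. Discrepancy minimization via a self-balancing walk. STOC, 2021.
- [AP26] T. Anancharoenkij, D. Ponnoprat. Conditional counterfactual mean embeddings: doubly robust estimation and learning rates. arXiv:2602.04736.
- [DM21] R. Dwivedi, L. Mackey. Kernel thinning. COLT, 2021.
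- [DXOB26] H. Dance, J. Xi, P. Orbanz, B. Bloem-Reddy. Debiased counterfactual generation via flow matching from observations. arXiv:2605.07665.
- [GBK26] Y. Guan, K. Balasubramanian, S. P. Kasiviswanathan. Counterfactual generation via flow matching: coupling-sensitive end-to-end rates. arXiv:2610.01193.
- [IS03] Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.
- [JT15] P. E. Jacob, A. H. Thiery. On nonnegative unbiased estimators. *Ann. Statist.*, 2015.
- [KO94] M. S. Keane, G. L. O'Brien. A Bernoulli factory. *ACM TOMACS*, 1994.
- [KR24] I. Kim, A. Ramdas. Dimension-agnostic inference using cross U-statistics. *Bernoulli*, 2024.
- [LF25] A. Luedtke, K. Fukumizu. DoubleGen: debiased generative modeling of counterfactuals. arXiv:2509.16842.
- [Min17] S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 2017.
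- [RSSS21] S. Raskhodnikova, S. Sivakumar, A. Smith, M. Swanberg. Differentially private sampling from distributions. NeurIPS, 2021.
- [Tan10] Z. Tan. Bounded, efficient and doubly robust estimation with inverse weighting. *Biometrika*, 2010.
- [Tro15] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
- [ZBG25] H. Zenati, B. Bozkurt, A. Gretton. Doubly-robust estimation of counterfactual policy mean embeddings. arXiv:2506.02793.

## A Related Work

The closest results are the herding bounds of [ZBG25, Proposition 9] and [AP26, Corollary 3]. With one correct nuisance model and many herding steps, they give squared errors of order $n^{-1}$ and $n^{-2r/(2r+d_v)}$, the latter under Sobolev smoothness of the conditional density. Doubly robust generative models are developed in [LF25, DXOB26, GBK26]. These works evaluate the fitted distribution given the data, a task subject to estimation lower bounds. We evaluate the unconditional law of one draw, a criterion used for private sampling in [RSSS21].

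The tension between nonnegativity and unbiasedness is studied in [KO94, JT15]. Doubly robust estimators that respect the range of the outcome are constructed in [Tan10]. Our lower bound combines the monotonicity obstruction of [JT15] with the random-sign mixtures of minimax testing [IS03].

The update (1) adapts the self-balancing walk of [ALS21], which [DM21] brought to kernel methods. Our walk is driven by an external signed input with an unknown drift, so we need a way to check from data that its covariance stays small. Lemma 4 provides this. The statistic $S_j$ is a cross U-statistic in the spirit of [KR24].

## B Proof of the Lower Bound for Herding (Proposition 1)

Choose $y_0,y_1$ with $k(y_0,y_1)<k(y_0,y_0)$, and set
$$g(y)=\frac{k(y_0,y_0)-k(y_0,y)}{k(y_0,y_0)-k(y_0,y_1)}. \tag{3}$$
Then $g$ is bounded and nonnegative, $g(y_0)=0$ and $g(y_1)=1$. Also, $|\int g\,d\sigma|\lesssim\|\mu(\sigma)\|$ whenever $\sigma$ has total mass zero.

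Take $\pi=\hat\pi=1/2$, $Y^1=y_0$ and $\hat Q_x=\delta_{y_1}$. Then $\hat\mu(v)=(1-S)\phi(y_0)+S\phi(y_1)$, where $S=\sum_i\beta_i(v)(1-2A_i)$. Faithfulness and $g\ge0$ give
$$\int g\,d\tilde P_v\ge S\,\mathbb 1\{0\le S\le1\}\ge S_+-S_+^2.$$
Given $V_1,\dots,V_n$, the variable $S$ is a Rademacher sum. By Khintchine's inequality, the right side has conditional mean at least $\|\beta\|_2/\sqrt8-\|\beta\|_2^2/2\ge\|\beta\|_2/10$. The true mean of $g$ is zero, which proves the claim. ∎

## C Proof of the Upper Bound (Theorem 1)

### C.1 Notations and Setup

A quantity is *negligible* if it is $O(n^{-a})$ for every $a$, uniformly over the distributions considered. We assume $L\le m\le n$. We write $\|\cdot\|_4$ for the Schatten 4-norm and $b(R;P,P')=\mathbb Ew_m$ for the mean endpoint of $\mathrm{Walk}(R;P,P')$.

Each role in each cube has at least $n\varepsilon^2/(3BK)$ records in expectation. With $c_1=\varepsilon^2/(150B)$, a Chernoff bound makes a shortage negligible. Given the cubes, roles and recording indicators, the records are independent with laws $P_{ic}$. We may therefore analyze Stages 2 and 3 with independent draws from these laws.

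### C.2 Preliminary Lemmas

**Lemma 1 (Working Features).** *There are $\psi$ and $T=T_1+T_2$ such that $\|\psi\|\le1$, $\|\mu(\sigma)\|\le\|T\int\psi\,d\sigma\|$ for all $\sigma$, and*
$$\|T\|\lesssim_{\log n}1,\qquad \mathfrak c:=\|T_1\|_4^2+\sqrt m\,\|T_2\|^2\lesssim_{\log n}m^{2-2\kappa}.$$

*Proof.* In case (a), take $\psi=\phi$, $T_1=0$ and $T_2=\mathrm{Id}$.

Let $s=\tau/d_y$ in case (b) and $s=1$ in case (c). Every element of $\mathcal H_{\mathcal Y}$ extends to $H^{sd_y}(\mathbb R^{d_y})$ with norm larger by at most a constant factor. Multiplying by a smooth cutoff and periodizing gives an extension to a torus containing $\mathcal Y$. Let $(e_i)$ be the real trigonometric basis of this torus, ordered by frequency. These functions are uniformly bounded, and duality gives
$$\|\mu(\sigma)\|^2\le C\sum_{i\ge1}i^{-2s}\Big(\int e_i\,d\sigma\Big)^2.$$

Set $t_i^2=C'\log(m)\min(i,m)^{1-2s}$, $T=\mathrm{diag}(t_i)$ and $\psi=(\sqrt C\,i^{-s}e_i/t_i)_i$. Since $\sum_ii^{-2s}\min(i,m)^{2s-1}\lesssim\log m$, a large $C'$ gives $\|\psi\|\le1$. Let $T_1$ keep the first $m$ diagonal entries. Then
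$$\mathfrak c\lesssim\log(m)\Big[\Big(\sum_{i\le m}i^{2-4s}\Big)^{1/2}+m^{3/2-2s}\Big]\lesssim_{\log n}m^{2-2\kappa}.\qquad\blacksquare$$

**Lemma 2 (Stability of the Walk).** *The following hold for $\mathrm{Walk}(R;P,P')$.*

1. *The integral of $\psi$ against the output has expectation $\int\psi\,d(R+P-P')-b(R;P,P')/m$.*
2. *$b(R;P,P)=0$, and $\|b(R;P,P')-b(\tilde R;\tilde P,P')\|\le12mH(R,\tilde R)+6mH(P,\tilde P)$.*
3. *$\operatorname{Tr}\operatorname{Cov}(w_m)\le36m$, and $\|w_m-\mathbb Ew_m\|>L\sqrt m$ has negligible probability.*

*Proof.* Summing (1) gives $\sum_t[x_t]u_t=\sum_t\zeta_t-w_m$, which proves (1) of the lemma.

Under a common input, one step multiplies the difference of two states by $\mathrm{Id}-\vartheta\,u_t\otimes u_t/L$ for some $\vartheta\in[0,1]$. Each step is therefore nonexpansive. It follows that changing the input of one step moves $w_m$ by at most 6. Coupling the inputs and using $\mathrm{TV}\le H$ gives the inequality in part 2. If $P=P'$, exchanging every $y_t$ with $y'_t$ preserves the law of the input and negates $w_m$, so $b=0$.

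The Doob martingale of $w_m$ has increments of norm at most 6, which gives the trace bound. McDiarmid's inequality for $\|w_m-\mathbb Ew_m\|$ gives the tail bound. ∎

**Lemma 3 (The Linear Walk).** *Let $(u_t,\eta_t)_{t\le m}$ be independent pairs with*
$$\|u_t\|\le1,\quad \mathbb E\,u_t\otimes u_t=\Sigma,\quad \|\eta_t\|\le6,\quad \mathbb E\eta_t=0,\quad \operatorname{Cov}(\eta_t)\preceq21(\Sigma+\lambda).$$
*Set $e_0=0$ and $e_t=(\mathrm{Id}-u_t\otimes u_t/L)e_{t-1}+\eta_t$. Then $\|\operatorname{Cov}(e_m)\|\le252L$, and $\max_t|\langle e_{t-1},u_t\rangle|>L/4$ has negligible probability.*

*Proof.* We show by induction that, for all $\|f\|\le1/20$,
$$\mathbb E\exp\langle f,e_t\rangle\le\exp\big((84L+42\lambda t)\|f\|^2\big). \tag{4}$$
The vector $f'=(\mathrm{Id}-u_t\otimes u_t/L)f$ satisfies $\|f'\|^2\le\|f\|^2-\langle f,u_t\rangle^2/L$. Condition on $(u_t,\eta_t)$ and apply the induction hypothesis to $f'$. It remains to prove $\mathbb E\exp G\le\exp(42\lambda\|f\|^2)$ for $G=\langle f,\eta_t\rangle-84\langle f,u_t\rangle^2$.

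Since $G\le1$, we have $\exp G\le1+G+G^2$. Hence
$$\mathbb E\exp G\le1+\big(-84+42+2\cdot84^2\|f\|^2\big)\langle f,\Sigma f\rangle+42\lambda\|f\|^2\le1+42\lambda\|f\|^2 .$$
This proves (4), whose right side is at most $\exp(126L\|f\|^2)$. Letting $f\to0$ bounds the covariance. Conditioning on $u_t$ and taking $f=\pm u_t/1008$ gives $\mathbb P(|\langle e_{t-1},u_t\rangle|>L/4)\le2\exp(-L/8064)$. ∎

The next lemma is the main step. It holds for arbitrary laws, including those for which the walk is clipped.

**Lemma 4 (The Alarm).** *Apply the test (2) to $\mathrm{Walk}(P';P,P')$.*

1. *Either the test passes with negligible probability, or $\|\operatorname{Cov}(w_m)\|\lesssim L^2$.*
2. *The probability of an alarm is at most $6mH^2(P,P')$ plus a negligible term.*

*Proof.* Let $\Sigma_P$ and $\Sigma$ be half the covariance operators of $\psi$ under $P$ and $P'$. They are the means of the two empirical operators in (2).

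**Step 1: The covariance test.** We use the following Bernstein inequality [Tro15, Theorem 7.7.1], which extends to Hilbert spaces as in [Min17]. Let $X_i$ be independent, centered and self-adjoint, with $\|X_i\|\le a$ and $\sum\mathbb EX_i^2\preceq W$. For $t\ge\|W\|^{1/2}+a/3$,
$$\mathbb P\Big(\Big\|\sum X_i\Big\|\ge t\Big)\le\frac{8\operatorname{Tr}W}{\|W\|}\exp\Big(-\frac{t^2/2}{\|W\|+at/3}\Big).$$

Apply it to the centered versions of $\tilde u\otimes\tilde u/m$, where $\tilde u=(\Sigma+\lambda)^{-1/2}u$. We can take $a=1/L$ and $W=(\Sigma(\Sigma+\lambda)^{-1}+\Pi)/L$, with $\Pi$ any rank-one projection. With $t=1/2$, we obtain, outside a negligible event,
$$\tfrac12(\Sigma+\lambda)\preceq\hat\Sigma+\lambda\preceq\tfrac32(\Sigma+\lambda).$$
The same holds for $\Sigma_P$. So the third condition in (2) fails with negligible probability if $P=P'$. It holds with negligible probability unless
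$$\Sigma_P\preceq9(\Sigma+\lambda). \tag{5}$$
We assume (5) in Steps 2 and 3.

**Step 2: Comparison with a linear walk.** Define a deterministic path by $\bar w_0=0$ and
$$\bar w_t=\bar w_{t-1}+\mathbb E(\zeta_t-[\bar x_t]u_t),\qquad \bar x_t=\langle\bar w_{t-1},u_t\rangle/L.$$
Let $\eta_t$ be $\zeta_t-[\bar x_t]u_t$ minus its mean. Since $\zeta_t$ and $u_t$ are independent, $\operatorname{Cov}(\eta_t)\preceq2\Sigma_P+3\Sigma\preceq21(\Sigma+\lambda)$. Take $e_t$ from Lemma 3 and put $x'_t=\langle e_{t-1},u_t\rangle/L$. The event $E=\{\max_t|x_t'|\le1/4\}$ fails with negligible probability.

The path $z_t=\bar w_t+e_t$ satisfies
$$z_t=z_{t-1}+\zeta_t-([\bar x_t]+x'_t)u_t .$$
The update (1), applied at $z_{t-1}$, would use the coefficient $[\bar x_t+x'_t]$. On $E$, the two coefficients differ by at most $1/4$, and they agree when $|\bar x_t|\le3/4$. Nonexpansiveness then gives
$$\|w_t-z_t\|\le N_t/4\ \text{ on }E,\qquad N_t=\#\{i\le t:|\bar x_i|>3/4\}. \tag{6}$$

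**Step 3: Proof of part 1.** The count $N_m$ is a sum of independent Bernoulli variables. Let $\Lambda$ be its mean.

Suppose that $\Lambda>L$. Then $\mathbb P(N_m=0)\le\exp(-L)$. On $E$, at the first time with $|\bar x_t|>3/4$, (6) gives $w_{t-1}=z_{t-1}$ and so $|x_t|>1/2$. The test therefore passes with negligible probability.

Suppose that $\Lambda\le L$. Since $\|w_m-\bar w_m\|\le6m$, every unit vector $f$ satisfies
$$\mathbb E\langle f,w_m-\bar w_m\rangle^2\le2\mathbb E\langle f,e_m\rangle^2+\mathbb EN_m^2/8+36m^2\,\mathbb P(E^c)\lesssim L^2 .$$

**Step 4: Proof of part 2.** If $P=P'$, then (5) holds, $\bar w_t=0$ and $N_m=0$. Thus $x_t=x'_t$ on $E$. With Step 1 and Lemma 2, this makes the alarm probability $p_0$ negligible.

For general $P$, the test uses $3m$ draws from $P$. Tensorization and data processing for the Hellinger distance bound the square root of the alarm probability by $\sqrt{p_0}+\sqrt{3m}\,H(P,P')$. ∎

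### C.3 Proof of the Bound

Write $\mathbb E_c$ for expectation given $V\in c$. Let $P_{*c}=\mathbb E_cQ_X$ and $D_c=P_{1c}+P_{2c}-P_{3c}$. Since $\sum_c\chi_c=1$ and $\int\chi_c\,dP_V\le B/K$, Jensen's inequality gives $\mathcal S\lesssim\mathbf A+\mathbf B+\mathbf C$, where
$$\mathbf A=\sup_v\Big\|\sum_c\chi_c(v)\mu(P_{*c})-\mu_{Y^1|V}(v)\Big\|^2,$$
$$\mathbf B=\frac1K\sum_c\|\mu(D_c-P_{*c})\|^2,\qquad \mathbf C=\frac1K\sum_c\|\mu(\mathbb E\tilde P_c-D_c)\|^2 .$$

**Term A: The Smoothing Error.** We have $\mathbf A\lesssim h^{2r}$. This is immediate for $r\le1$. For $r>1$, expand the CCME at $v$. The cube centers $v_c$ satisfy $\sum_c\chi_c(v)(v_c-v)=0$, and the Lipschitz density gives $\mathbb E_cV=v_c+O(h^2)$. The linear term is therefore $O(h^2)$, and the remainder is $O(h^r)$.

**Term B: The Nuisance Error.** Let $W_c=(\pi/\hat\pi)/\mathbb E_c[\pi/\hat\pi]$. Then $W_c\le\varepsilon^{-2}$ and $\mathbb E_c(W_c-1)^2\le\varepsilon^{-4}\mathbb E_c(\hat\pi-\pi)^2$. By construction,
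$$P_{1c}=\mathbb E_c[W_cQ_X],\qquad P_{2c}=\mathbb E_c\hat Q_X,\qquad P_{3c}=\mathbb E_c[W_c\hat Q_X].$$
Hence $D_c-P_{*c}=\mathbb E_c[(W_c-1)(Q_X-\hat Q_X)]$. Bounding either factor by a constant gives $\mathbf B\lesssim\mathcal R^2:=\min\{\mathcal R_\pi^2,\mathcal R_Q^2\}$.

Data processing also gives
$$H^2(P_{1c},P_{3c})\le\mathbb E_c[W_cH^2(Q_X,\hat Q_X)],\qquad H^2(P_{2c},P_{3c})\le\mathbb E_c(W_c-1)^2 .$$
So there is an index $j^*$ such that $H_c:=H(P_{j^*c},P_{3c})$ satisfies $K^{-1}\sum_cH_c^2\lesssim\mathcal R^2$.

**Term C: The Balancing Error.** Let $b_{jc}=b(P_{3c};P_{jc},P_{3c})$ be the mean endpoint in Stage 2. Lemma 2 gives $\|b_{j^*c}\|\le6mH_c$.

If $j(c)=j^*$, the mean endpoint in Stage 3 also has norm at most $6mH_c$. Otherwise Stage 3 draws its pairs from $P_{j^*c}$, and its mean endpoint is within $12mH_c$ of $b_{j(c),c}$. Stage 3 uses fresh draws, so Lemmas 1 and 2 yield
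$$\mathbf C\lesssim\|T\|^2\mathcal R^2+\frac1{Km^2}\,\mathbb E\sum_c\|Tb_{j(c),c}\|^2. \tag{7}$$
We omit negligible terms below, since all quantities are polynomially bounded.

*Cubes with an alarm.* Suppose that $c\notin\mathcal U$ and $j(c)\ne j^*$. Then $(j^*,c)$ raised an alarm. Moreover, the first run for $j(c)$ ended with norm at most $L\sqrt m$, or at most the norm of the first run for $j^*$. By Lemma 2, $\|b_{j(c),c}\|\le\|b_{j^*c}\|+2L\sqrt m$. Part 2 of Lemma 4 now gives
$$\mathbb E\big[\|b_{j(c),c}\|^2\,\mathbb 1\{c\notin\mathcal U\}\big]\lesssim L^2m^2H_c^2. \tag{8}$$

*Cubes with no alarm.* Condition on the alarms. By part 1 of Lemma 4, outside a negligible event, every $\Gamma=\operatorname{Cov}(w_{jc})$ with $c\in\mathcal U$ has $\|\Gamma\|\lesssim L^2$. Lemma 2 then gives $\|\Gamma\|_{\rm HS}^2\le\|\Gamma\|\operatorname{Tr}\Gamma\lesssim L^2m$. Consequently,
$$\|T\Gamma T^*\|_{\rm HS}=\|T\Gamma^{1/2}\|_4^2\le2\|T_1\|_4^2\|\Gamma\|+2\|T_2\|^2\|\Gamma\|_{\rm HS}\lesssim L^2\mathfrak c .$$

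The inner product of two independent vectors with mean $a$ and covariance $C$ has variance $\|C\|_{\rm HS}^2+2\langle a,Ca\rangle$. With $\Theta=L^2\mathfrak c\sqrt K$, we get
$$\mathbb ES_j=F_j:=\sum_{c\in\mathcal U}\|Tb_{jc}\|^2,\qquad \operatorname{Var}S_j\lesssim\Theta^2+\Theta F_j .$$
If $F_j>2F_{j^*}+\Theta$, Chebyshev's inequality gives $\mathbb P(\hat J=j)\lesssim\Theta/F_j$. Therefore
$$\mathbb EF_{\hat J}\lesssim F_{j^*}+\Theta\lesssim\|T\|^2m^2\sum_cH_c^2+\Theta. \tag{9}$$

**Combining the bounds.** From (7)–(9) and Lemma 1,
$$\mathcal S\lesssim_{\log n}h^{2r}+m^{-2\kappa}K^{-1/2}+\mathcal R^2 .$$
If $d_v=0$, then $K=1$ and the first term is absent. Otherwise, choose $1/h$ to be an integer with $m\ge L$ and
$$h\asymp\max\big\{n^{-4\kappa/(4r+(4\kappa-1)d_v)},\ (L/n)^{1/d_v}\big\}.$$
Since $m\asymp nh^{d_v}$, the theorem follows. ∎

## D Proof of the Lower Bounds (Theorem 2 and Proposition 2)

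### D.1 Notations and Setup

Averaging over a sampler's internal randomness does not change $\mathcal S$. We may therefore take $\tilde P_v$ to be a function of the data.

Let $V$ be uniform, and partition $\mathcal V$ into $K$ cubes of side $h$. Let $\omega_c$ be a rescaled copy of a fixed smooth bump, supported inside $c$, with values in $[0,1]$ and average $1/2$ over $c$. If $d_v=0$, take $\omega_c=1/2$. In every model below, $Y^0$ is constant.

### D.2 Preliminary Lemma

**Lemma 5.** *Take $M=1$ and $\gamma=1$. Alternatively, in case (b), take any $M$ and $\gamma=M^{1/2-s}$, where $s=\tau/d_y$. There are probability measures $\nu_0,\nu_j^\pm$ and functions $g_j\ge0$, for $j\le M$, with $\sum_jg_j\lesssim1$, such that $g_j$ equals one on the support of $\nu_j^+$ and zero on the supports of the other measures. Moreover, for all $a\in\mathbb R^M$ and all $\sigma$ of total mass zero,*
$$\Big\|\sum_ja_j\mu(\nu_j^+-\nu_j^-)\Big\|\lesssim\gamma\|a\|_2,\qquad \sum_j\Big(\int g_j\,d\sigma\Big)^2\lesssim\gamma^{-2}\|\mu(\sigma)\|^2. \tag{10}$$

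*Proof.* For $M=1$, use $g$ from (3), $\nu_1^+=\delta_{y_1}$ and $\nu_0=\nu_1^-=\delta_{y_0}$.

In case (b), take a cubic lattice of spacing $\varrho\asymp M^{-1/d_y}$, and let $q=\lceil\tau\rceil$. Inside $\mathcal Y$, choose $M$ disjoint strings of $q+1$ consecutive lattice points along the first axis. Choose one further lattice point to carry $\nu_0$. Give the $l$-th point of string $j$ the mass $2^{1-q}\binom ql$, for $0\le l\le q$. The even points form $\nu_j^+$ and the odd points form $\nu_j^-$.

Let $z_j\in\mathbb Z^{d_y}$ index the starting points. After rescaling the frequency, the square of the first norm in (10) is at most a constant times
$$\varrho^{2\tau-d_y}\int\Big|\sum_ja_je^{iz_j\cdot\xi}\Big|^2\,|1-e^{i\xi_1}|^{2q}\,\|\xi\|^{-2\tau}\,d\xi .$$
The product of the last two factors has a bounded $2\pi$-periodization, because $q\ge\tau>d_y/2$. Parseval's identity and $\varrho^{2\tau-d_y}\asymp\gamma^2$ give the first bound.

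Let $g_j$ be a sum of smooth bumps of height one and radius $\varrho/2$, centered at the atoms of $\nu^+_j$. Their supports are disjoint, so $\|\sum_ja_jg_j\|_{H^t}^2\lesssim\varrho^{d_y-2t}\|a\|_2^2$ for integer $t$. Interpolation gives the same bound at $t=\tau$. The RKHS norm is at most a constant times the $H^\tau$ norm, so duality gives the second bound. ∎

### D.3 Proof of the Bounds

**Step 1: The Models.** Suppose that $KM\le n/L$. Set $p=c_0KM/n$ with $c_0=1/200$, and let $\delta\le1/2$. Let $X=(V,J,U)$, where $J$ is uniform on $\{1,\dots,M\}$ and independent of $V$, and $U\in\{1,2,3\}$. The working models are $\hat\pi=1/2$ and
$$\hat Q_X=\tfrac12(\nu_J^++\nu_0),\quad\nu_J^-,\quad\nu_0\qquad\text{for }U=1,2,3.$$

Give each block $b=(c,j)$ a sign $\theta_b$. For $V\in c$ and $J=j$, write $t=\delta\theta_b\omega_c(V)$. Given $(V,J)$, an observation has one of five types, with the following probabilities in three models.

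| Type | Observation | I | II | III |
|---|---|---|---|---|
| 1 | $U=1,\ A=1,\ Y\sim\nu_J^+$ | $p$ | $p$ | $p$ |
| 2 | $U=1,\ A=1,\ Y\sim\nu_0$ | $p(1+t)$ | $p$ | $p(1+t)$ |
| 3 | $U=1,\ A=0$ | $p(2+t)$ | $p(2+t)$ | $p(2-t^2/2)$ |
| 4 | $U=2$ | $p$ | $p(1-t/2)$ | $p(1+t/2)$ |
| 5 | $U=3$ | remainder | remainder | remainder |

For $U=2,3$, the treatment and the treated outcome follow the working models. Model I has $\pi=\hat\pi$, and Model II has $Q=\hat Q$. All propensity scores lie in $[1/3,2/3]$.

For $v\in c$, the law of $Y^1$ given $V=v$ is
$$(1-3p)\nu_0+\frac pM\sum_j(2\nu_j^++\nu_j^-)+\iota\,\frac{p\delta\omega_c(v)}{2M}\sum_j\theta_{cj}(\nu_j^+-\nu_j^-), \tag{11}$$
where $\iota=0,1,-1$ in Models I, II and III. By (10), Assumption 2 holds if
$$\Delta:=p\delta\gamma/\sqrt M=o(h^r).$$

**Step 2: Reduction to Nonnegative Statistics.** Define $f_b=K\int_c\int g_j\,d\tilde P_v\,dv\ge0$. By (11), its target is $f_b^\star=2p/M+\iota p\delta\theta_b/(4M)$. Let $\mathcal E$ be the maximum of $K^{-1}\sum_b|\mathbb Ef_b-f_b^\star|$ over Models I and II and all signs.

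By (10) and the Cauchy–Schwarz inequality, $\max\mathcal S\gtrsim\gamma^2\mathcal E^2/M$. To obtain $\max\mathcal S\gtrsim\Delta^2$, it suffices to show that $\mathcal E\gtrsim p\delta$.

Draw the signs independently and uniformly, and write $\mathbb E^{\rm I},\mathbb E^{\rm II}$ for the joint expectations. Put $\langle x,f\rangle=K^{-1}\sum_bx_bf_b$. Then $\langle1,f\rangle\lesssim1$, and
$$\mathbb E^{\rm I}\langle\theta,f\rangle\le\mathcal E,\qquad \mathbb E^{\rm I}\langle1,f\rangle\le2p+\mathcal E,\qquad \mathbb E^{\rm II}\langle\theta,f\rangle\ge p\delta/4-\mathcal E. \tag{12}$$

**Step 3: The Posterior Means Are Almost Ordered.** Let $n_b$ be the number of observations in block $b$, and let $N_b$ be the number of those with types 1–4. Outside a negligible event, $pn_b\le2c_0$ for all $b$. Condition on a design $(V_i,J_i)_{i\le n}$ with this property. The blocks are then independent under both mixtures. Each $N_b$ is dominated by a $\mathrm{Bin}(n_b,7p)$ variable, whose mean is less than one.

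Relative to $t=0$, observation $i$ has likelihood ratio $1+\theta_bz_i$. On the five types, $z_i$ equals $\delta\omega_c(V_i)$ times
$$\Big(0,\ 1,\ \tfrac12,\ 0,\ \tfrac{-2p}{1-5p}\Big)\ \text{in I},\qquad \Big(0,\ 0,\ \tfrac12,\ -\tfrac12,\ \tfrac{-p/2}{1-5p}\Big)\ \text{in II}.$$
Let $a_b=\sum_{i\in b}\operatorname{artanh}z_i$. The mixture likelihood ratio of the block and the posterior mean of its sign are
$$\ell_b=\cosh(a_b)\prod_{i\in b}(1-z_i^2)^{1/2},\qquad \hat\theta_b=\tanh a_b .$$

On types 1–4, $z_i^{\rm II}\le z_i^{\rm I}$. On type 5, both lie in $[-3p\delta,0]$. Since $|\operatorname{artanh}z|\le2|z|$ for $|z|\le1/2$, we obtain
$$\hat\theta_b^{\rm II}\le\hat\theta_b^{\rm I}+12c_0\delta,\qquad |\hat\theta_b|\le2\delta(1+N_b),\qquad |\log\ell_b|\lesssim\delta^2(1+N_b)^2. \tag{13}$$

**Step 4: The Mixtures Are Close.** Take $\delta=(KM)^{-1/4}L^{-2}$, and let $G_b=\log(\ell^{\rm II}_b/\ell^{\rm I}_b)$. Jensen's inequality gives $\mathbb E^{\rm I}G_b\le0\le\mathbb E^{\rm II}G_b$. The inequality $|x-y|\le\max(x,y)|\log(x/y)|$ gives
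$$\mathbb E^{\rm II}G_b-\mathbb E^{\rm I}G_b\le\mathbb E^{\rm I}G_b^2+\mathbb E^{\rm II}G_b^2\lesssim\delta^4 .$$

Under either mixture, $(\mathbb E|G_b|^q)^{1/q}\lesssim\delta^2q^2$ for $q\ge2$. By the Marcinkiewicz–Zygmund inequality, the centered sum of the $G_b$ has $q$-th moment norm at most $C\sqrt{qKM}\,\delta^2q^2$. Markov's inequality with $q=L$ then shows that, outside a negligible event,
$$\Big|\sum_bG_b\Big|\lesssim KM\delta^4+L^{5/2}\sqrt{KM}\,\delta^2\lesssim L^{-3/2}.$$

The event $\max_bN_b>L$ is negligible as well. By (13), outside an event that is negligible under both mixtures, the likelihood ratio $\ell=\exp\sum_bG_b$ satisfies
$$\ell\,\hat\theta^{\rm II}_b\le\hat\theta^{\rm I}_b+13c_0\delta\qquad\text{for all }b .$$
We multiply by $f_b$, using $f_b\ge0$, and then sum and integrate:
$$\mathbb E^{\rm II}\langle\theta,f\rangle\le\mathbb E^{\rm I}\langle\theta,f\rangle+13c_0\delta\,\mathbb E^{\rm I}\langle1,f\rangle+o(p\delta).$$
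Since $26c_0<1/4$, (12) gives $\mathcal E\gtrsim p\delta$.

**Step 5: Theorem 2 for $r>d_v/4$.** Take $h\asymp n^{-4\kappa/(4r+(4\kappa-1)d_v)}$, so that $K\le n/L$. Take $M=1$ if $\kappa=1$, and $M=\lfloor n/(KL)\rfloor$ otherwise. In both cases,
$$\Delta\asymp L^{\kappa-3}n^{-\kappa}K^{\kappa-1/4}\asymp L^{\kappa-3}h^r .$$
Thus Assumption 2 holds, and $\max\mathcal S\gtrsim\Delta^2\gtrsim_{\log n}\rho_n$.

**Step 6: Theorem 2 for $r\le d_v/4$.** Use $g$ from (3), and take $K\asymp n$ with $K\ge n\sup g$. Let $\pi=\hat\pi=1/2$. On cube $c$, let $Y^1=y_1$ with probability $a\theta_c\omega_c(V)$, and $Y^1=y_0$ otherwise. Here $\theta_c\in\{0,1\}$, and $a$ is a small multiple of $h^r$.

Flipping $\theta_c$ changes $f_c^\star$ by $a/2$. It changes the law of the data by at most $na/(4K)$ in total variation, and hence changes $\mathbb Ef_c$ by at most $a/4$. The average of $|\mathbb Ef_c-f_c^\star|$ over $\theta$ is therefore at least $a/8$. This gives $\max\mathcal S\gtrsim n^{-2r/d_v}\asymp\rho_n$ and completes the proof of Theorem 2. ∎

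**Step 7: Proposition 2.** Use Model III with $\delta=n^{-\alpha}$, and define $\mathcal E$ over this model. At $U=1$, the propensity score is $1/(2-t/2)$, and $Q_X$ gives $\nu_J^+$ the weight $1/(2+t)$. Both nuisance errors are therefore at most $\delta$.

Types 1–4 contribute nonnegative terms to the posterior log-odds of $\theta_b$. As in Step 3, it follows that $\hat\theta_b\ge-12c_0\delta$ outside a negligible event. Using $f_b\ge0$ and $\iota=-1$, we get
$$-p\delta/4+\mathcal E\ \ge\ \mathbb E\langle\theta,f\rangle\ \ge\ -12c_0\delta(2p+\mathcal E)-o(p\delta).$$
Hence $\mathcal E\gtrsim p\delta$ and $\max\mathcal S\gtrsim\Delta^2$.

Take $h\asymp n^{-(s+\alpha)/(r+sd_v)}$. Since $\alpha d_v<r$, we have $K\le n/L$. With $M=\lfloor n/(KL)\rfloor$, we obtain $\Delta\asymp L^{s-1}h^r$. Thus Assumption 2 holds, and the claimed bound follows. ∎
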